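# A SHARP THRESHOLD FOR FALSE CHANGES IN DYNAMIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how wrong the candidate models may be before *dynamic model selection (DMS)* reports changes in data that never change. We study the batch DMS algorithm for two models, with unknown change points and an estimated transition probability, on i.i.d. data that may follow neither model. Let θ be the largest exponent at which the likelihood ratio of the worse model to the better one has moment at most one, so that θ = 1 for a correct model. We prove that DMS reports linearly many changes if θ < 1/2, and that it reports none, with probability tending to one, if θ exceeds

$$\theta^*=\max_{0<r<1}\frac{r\log(1/r)}{H(2r(1-r))}=0.5332\ldots,$$

where $H$ is the binary entropy. Both constants are best possible. Under Cramér's condition we also find the exact order of the Type 1 error probability, which is $1/n$ for a correct model. Finally we show that true changes induce false ones. Even with correct models, DMS counts well-separated changes exactly only up to about $\sqrt n$ of them. The main tool is a bound, with the best constant, on the loss rate of a finite-buffer queue.

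## 1. INTRODUCTION

We consider a stationary source that is monitored for changes by means of two probabilistic models, neither of which need be correct. Yamanishi and Maruyama [14] introduced DMS, which selects the model sequence giving the shortest total code-length for the data and the sequence. Their batch algorithm, called DMS1 in [15], encodes the sequence with the Krichevsky–Trofimov estimator of the transition probability [11]. While changes are rare, each reported change therefore makes the next one cheaper. We ask when this feedback sustains false changes.

Yamanishi and Sakurai [15] bounded the error probabilities of DMS1 for two models, one prescribed change point, and known transition probabilities. Later work treated estimated transitions [16] and MDL tests between parametric classes [13]. In these analyses the data come from one of the hypotheses being tested. Criteria of the same kind have been studied algorithmically in [4] and [12]. To our knowledge, the Type 1 error of the full search over model sequences has not been determined, even for a correct model.

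Bayesian and MDL methods can fail under misspecification [9]. The general remedy is to multiply the model code-length by a weight exceeding $1/\theta$, where θ is the exponent in the *central condition* [8], [17]. This gives no guarantee for DMS1 when θ < 1. We show that the weight DMS needs always lies between $1/(2\theta)$ and $\theta^*/\theta$, and that neither bound can be improved.

Our analysis concerns a function known in other fields as the loss rate of a finite-buffer queue [1], [2] and as the ground-state energy of the random field Ising chain [3]. The constant 1/2 is what the known asymptotics for large buffers [1] and strong coupling [5], [7] would suggest. The constant θ* arises at a high switching rate, where those asymptotics do not apply, and it requires a new extremal inequality.

Section 2 gives the framework. Section 3 bounds the code-length that switching can save. Section 4 derives the error probabilities and treats sources with true changes.

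## 2. BATCH DYNAMIC MODEL SELECTION FOR STATIONARY SOURCES

Logarithms are natural, and $x^+=\max(x,0)$. Let $p_0,p_1$ be two densities and put $Y_t=\log(p_1(X_t)/p_0(X_t))$. For a model sequence $s\in\{0,1\}^n$, let $m(s)$ be its number of switches. Its *gain* $\langle s,Y\rangle=\sum_t s_tY_t$ is the data code-length that it saves relative to the all-zero sequence.

The first model is encoded with one bit, and the $n-1$ switch indicators with the Krichevsky–Trofimov estimator. A sequence with $m$ switches then costs

$$c_n(m)=\sum_{i=0}^{m-1}\log\frac{n-3/2-i}{i+1/2}$$

more than a constant sequence. This function is nonnegative and concave. Stirling's formula gives, uniformly in $m$,

$$c_n(m)=nH(m/n)+O(\log n),\qquad c_n(m)=m\Big(\log\frac nm+O(1)\Big)\quad(1\le m\le n/2). \tag{1}$$

DMS1 outputs a maximizer $\hat s$ of

$$\langle s,Y\rangle-c_n(m(s)). \tag{2}$$

Ties are broken arbitrarily, and we write $\hat m=m(\hat s)$.

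Until Theorem 9 the data are i.i.d. with $E|Y|<\infty$. We label the models so that $EY\le0$, and we exclude a trivial case by assuming $P(Y>0)>0$.

**Definition 1 (Central exponent)** *The central exponent of $Y$ is*

$$\theta=\max\{\eta\ge0:Ee^{\eta Y}\le1\}.$$

*We say that Cramér's condition holds if $\theta>0$, $Ee^{\theta Y}=1$ and $E[Ye^{\theta Y}]<\infty$.*

The maximum exists by Fatou's lemma, and $Ee^{\eta Y}<1$ for $0<\eta<\theta$. If the source is $p_0$ and both Kullback–Leibler divergences between the models are finite, then θ = 1 and Cramér's condition holds.

For real $b$, put

$$\Phi_n(b)=\max_s\{\langle s,Y\rangle-b\,m(s)/2\}.$$

If the data are cut into blocks, $\Phi_n(b)$ is at most the sum of the block maxima plus $(-b)^+/2$ per cut. By the subadditive ergodic theorem, $\Phi_n(b)/n$ converges almost surely and in mean to a constant $F(b)\ge0$.

For $b\ge0$ we have $F(b)\le E\Phi_L(b)/L$. As $b\to\infty$, $\Phi_L(b)$ decreases to $(Y_1+\dots+Y_L)^+$, whose mean is $o(L)$. Hence

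$$F(b)\to0\qquad(b\to\infty). \tag{3}$$

**Definition 2 (Gain function and critical weight)** *We define*

$$G(\rho)=\inf_{b\in\mathbf R}\{F(b)+b\rho/2\},\qquad R=\sup_{0<\rho<1}\frac{G(\rho)}{H(\rho)}.$$

If data-dependent sequences satisfy $m(s)/n\to\rho$ and $\langle s,Y\rangle/n\to g$ almost surely, then $G(\rho)\ge g$. Multiplying $Y$ by a positive constant multiplies $G$ and $R$ by that constant. Theorem 8 will show that DMS1 reports linearly many changes when $R>1$ and, with high probability, none when $R<1$.

## 3. CODING-THEORETIC ANALYSIS

The following theorem shows that the central exponent determines the critical weight to within seven percent.

**Theorem 3 (Sharp bounds on the critical weight)** *If θ = 0, then $R=\infty$. Otherwise*

$$\frac1{2\theta}\le R\le\frac{\theta^*}{\theta}. \tag{4}$$

*For every θ > 0, the lower bound is attained with Gaussian models and the upper bound is approached with Bernoulli models.*

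The proof of the upper bound has two ingredients.

1) *Comparison with ladder heights.* For switching rates up to 1/2, we bound the gain by replacing the increments of the log-likelihood ratio with its ascending ladder heights. The resulting extremal problem has one parameter.

2) *Potential functions.* The Krichevsky–Trofimov code is also short for sequences that switch at almost every step. We control these with an exponential potential and a quadratic one.

The only numerical fact about θ* that we use is θ* > 0.533, which follows by taking $r=0.35$.

Let θ > 0 and put $Z_t=\theta Y_t$, so that $Ee^Z\le1$. In this section $F$ and $G$ refer to $Z$ unless stated otherwise. Let $S_k=Z_1+\dots+Z_k$ and $T=\sup_{k\ge0}S_k$. Since $e^{S_k}$ is a supermartingale,

$$P(T\ge x)\le e^{-x}\qquad(x\ge0). \tag{5}$$

We first write down the Viterbi recursion. Put $V_0(0)=0$, $V_0(1)=-|b|/2$ and

$$V_t(i)=\max_{j\in\{0,1\}}\{V_{t-1}(j)+jZ_t-\tfrac b2\mathbf 1[i\ne j]\}.$$

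Then $|V_n(0)-\Phi_n(b)|\le|b|$. Define

$$W_t=V_t(1)-V_t(0)+|b|/2,\qquad x_t=W_{t-1}+Z_t,\qquad \Delta_t=V_t(0)-V_{t-1}(0).$$

Substitution gives $W_0=0$ and

$$\Delta_t=(x_t-b)^+,\quad W_t=\min(x_t^+,b)\qquad(b\ge0), \tag{6}$$

$$\Delta_t=x_t^+,\quad W_t=a-\min(x_t^+,a)\qquad(b=-a\le0). \tag{7}$$

In both cases $F(b)=\lim n^{-1}\sum_{t\le n}E\Delta_t$. Recursion (6) describes a queue with buffer $b$, and $F(b)$ is its loss rate.

**Lemma 4 (Ladder height bound)** *Let $r=P(T>0)$, and put*

$$\phi(r)=\log(1-r)+\frac{r\log(1/r)}{1-r},\qquad g_r(q)=q\Big(\log\frac1q+\phi(r)\Big).$$

*For every $b\ge0$,*

$$F(b)\le(1-r)E(T-b)^+\le\max_{0\le q\le r(1-r)}\{g_r(q)-bq\}. \tag{8}$$

*Proof.* We have $r\ge P(Z>0)>0$. Also $r<1$, since otherwise the strong Markov property would give $T=\infty$, contradicting (5).

Let χ have the law of the first positive value of the walk, given that there is one. Take $T$, χ and $Z$ independent. By the strong Markov property, $T$ is zero with probability $1-r$ and otherwise has the law of $T+\chi$. Thus

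$$rE(T+\chi-b)^+=E(T-b)^+. \tag{9}$$

The process $\Lambda_0=0$, $\Lambda_t=(\Lambda_{t-1}+Z_t)^+$ dominates $W_t$, and $\Lambda_t$ has the law of $\max_{k\le t}S_k$. So $W_t$ is stochastically at most $\min(T,b)$, and

$$F(b)\le E(\min(T,b)+Z-b)^+\le rE(\min(T,b)+\chi-b)^+.$$

The second inequality holds because only positive increments contribute, and a positive first increment is itself the first positive value of the walk. Now

$$(\min(T,b)+\chi-b)^+=(T+\chi-b)^+-(T-b)^+.$$

Together with (9), this proves the first inequality of (8).

Let τ be the first time the walk exceeds $b$, and let $\alpha=P(\tau<\infty)\le r$. Optional stopping gives $E[e^{S_\tau};\tau<\infty]\le1$. By Jensen's inequality, $E[S_\tau;\tau<\infty]\le\alpha\log(1/\alpha)$. Restarting the walk at τ, we obtain

$$E(T-b)^+\le\alpha\big(\log(1/\alpha)-b+ET\big).$$

By (5), $ET$ is finite, so the case $b=0$ gives $ET\le r\log(1/r)/(1-r)$. Inserting this and putting $q=(1-r)\alpha$ proves the second inequality. □

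**Lemma 5 (Bounds for high switching rates)** *Let $0<\delta\le1/2$.*

*(i) Suppose that $a\ge0$ and $g>0$ satisfy $g(1+e^{-a})\le1$ and $a-1-\log g\le g(1-e^{-a})$. Then*

$$G(1-\delta)\le g-a(1-\delta)/2.$$

*(ii) Suppose that $U\ge Z$ is a function of $Z$ with mean ν and finite variance σ². Then*

$$G(1-\delta)\le(\nu+\delta|\nu|)/2+\sigma\sqrt{\delta(1-\delta)}.$$

*Proof.* (i) Put $c=ge^{-a}$. We claim that in (7),

$$\Delta_t+ce^{W_t}\le ce^{x_t}+g. \tag{10}$$

For $x_t\le0$ the left side equals $g$. For $x_t\ge a$ the claim follows from $x-ce^x\le a-1-\log g\le g-c$. On $[0,a]$, the right side minus the left side is $f(x)=ce^x+g-x-ge^{-x}$. Its derivative is convex and equals $c+g-1\le0$ at both endpoints, so $f(x)\ge f(a)\ge0$. This proves (10).

Since $Ee^{x_t}\le Ee^{W_{t-1}}$, taking expectations in (10) and summing gives $F(-a)\le g$, which proves (i).

(ii) First run (7) with $a=2\mu$ and with the centered increments $\xi_t=U_t-\nu$. Put $D_t=W_t-\mu$, $y_t=D_{t-1}+\xi_t$ and $u_t=(|y_t|-\mu)^+$. Checking the cases $y_t<-\mu$, $|y_t|\le\mu$ and $y_t>\mu$ gives

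$$y_t^2=D_t^2+2\mu u_t+u_t^2,\qquad \Delta_t=\mu+\tfrac12(D_{t-1}-D_t+\xi_t+u_t).$$

We have $Ey_t^2=ED_{t-1}^2+\sigma^2$. Summing the first identity and applying Jensen's inequality shows that $\bar u=\limsup n^{-1}\sum_{t\le n}Eu_t$ satisfies $2\mu\bar u+\bar u^2\le\sigma^2$. The second identity then gives

$$F_\xi(-2\mu)\le\tfrac12\big(\mu+\sqrt{\mu^2+\sigma^2}\big).$$

Therefore

$$G_\xi(1-\delta)\le\inf_{\mu\ge0}\tfrac12\big(\sqrt{\mu^2+\sigma^2}-(1-2\delta)\mu\big)=\sigma\sqrt{\delta(1-\delta)}.$$

A sequence with $m$ switches has at least $m/2$ ones and at least $m/2$ zeros. Hence

$$\langle s,Z\rangle\le\langle s,\xi\rangle+\nu n/2+|\nu|(n-m)/2.$$

It follows that $F(b-|\nu|)\le F_\xi(b)+(\nu+|\nu|)/2$ for every $b$. So $G(1-\delta)\le G_\xi(1-\delta)+(\nu+\delta|\nu|)/2$. □

*Proof of Theorem 3.* For the upper bound we must show that $G(\rho)\le\theta^*H(\rho)$.

*Rates $\rho=2q\le1/2$.* Put $q_r=r(1-r)$. The function $g_r$ is concave, and

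$$g_r(q_r)=r\log(1/r),\qquad g_r'(q_r)=\frac{\log(1/r)}{1-r}-1>0.$$

Use (8) with $b=g_r'(q)$ if $q\le q_r$, and with $b=0$ otherwise. This gives

$$G(2q)\le g_r(\min(q,q_r)). \tag{11}$$

The inequality $g_r(q)\le\theta^*H(2q)$ is equivalent to

$$\phi(r)\le\theta^*H(2q)/q+\log q. \tag{12}$$

It holds at $q=q_r$ by the definition of θ*. The right side of (12) has derivative

$$\frac{\theta^*\log(1-2q)}{q^2}+\frac1q\le\frac{1-2\theta^*}{q}\le0.$$

So (12) holds for all $q\le q_r$. As $H$ increases on $[0,1/2]$, (11) gives the claim.

*Rates $\rho=1-\delta\ge1/2$.* We bound $G(1-\delta)$ by an affine function on each of five intervals. Since $H$ is concave, it suffices to compare at the endpoints. The bounds are rounded up and the values of $0.533H$ are rounded down.

| Range of δ | Bound | Bound at endpoints | $0.533H$ at endpoints |
|---|---|---|---|
| (0, 0.06] | 2δ | 0, 0.1200 | 0, 0.1209 |
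| [0.06, 0.13] | 0.0352 + 1.306δ | 0.1136, 0.2050 | 0.1209, 0.2059 |
| [0.13, 1/3] | 0.121 + 0.65δ | 0.2055, 0.3377 | 0.2059, 0.3392 |
| [1/3, 0.47] | 0.25 + 0.25δ | 0.3334, 0.3675 | 0.3392, 0.3684 |
| [0.47, 0.5] | 0.368 | 0.3680, 0.3680 | 0.3684, 0.3694 |

The last three bounds are Lemma 5(i) with $(a,g)=(1.3,\,0.771)$, $(0.5,\,0.5)$ and $(0,\,0.368)$.

For the first two, use Lemma 5(ii) with $U=\max(Z,-k)$. The inequality $(x^+)^2\le4e^{x-2}$ gives

$$(\nu+k)^2+\sigma^2=E[((Z+k)^+)^2]\le4e^{k-2}. \tag{13}$$

If ν ≤ 0, the Cauchy–Schwarz and arithmetic–geometric mean inequalities yield

$$\begin{aligned}G(1-\delta)&\le-\tfrac k2(1-\delta)+e^{k/2-1}\sqrt{(1-\delta)(1+3\delta)}\\&\le\tfrac12\big[(1-k)(1-\delta)+e^{k-2}(1+3\delta)\big].\end{aligned}$$

For $k=2$, (13) forces ν ≤ 0, and we obtain the first row. For $k=1.6$ we obtain the second row if ν ≤ 0. If instead ν > 0, then (13) gives ν ≤ 0.0375 and σ ≤ 0.35. Using $\sqrt\delta\le1/8+2\delta$, Lemma 5(ii) then gives the bound $0.065+0.7\delta$ on $[0.06,0.13]$, which is below the second row. This proves the upper bound in (4).

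*Lower bound.* In this step $G$ refers to $Y$, and θ = 0 is allowed. Take $0<w<1/(2\theta)$ and $\theta<\eta<1/(2w)$. There exist $L\ge4$ and $x>0$ such that

$$\alpha:=P(Y_1+\dots+Y_L\ge x)>(eL/2)\,e^{-x/(2w)}.$$

Otherwise, integrating the tail would give $(Ee^{\eta Y})^L=O(L)$, although $Ee^{\eta Y}>1$. Also α < 1, because $EY\le0$.

Cut the data into blocks of length $L$, and use model 1 on the blocks whose sum is at least $x$. The switching rate is $\rho=2\alpha(1-\alpha)/L$. Since $H(u)\le u\log(e/u)$,

$$G(\rho)\ge\frac{x\alpha}L>w\,\frac{2\alpha}L\log\frac{eL}{2\alpha}\ge wH(2\alpha/L)\ge wH(\rho).$$

Hence $R\ge w$.

*Sharpness of the upper bound.* Let $Z$ equal $\log((1-\varepsilon)/r)$ with probability $r$, and $\log(\varepsilon/(1-r))$ otherwise, where ε is small. Then $Ee^Z=1$, so $Y=Z/\theta$ has central exponent θ. Any positive number and any negative number are the two log-likelihood ratios of some pair of Bernoulli models.

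The sequence $s_t=\mathbf 1[Z_t>0]$ has switching rate $2r(1-r)$, and $\langle s,Z\rangle/n\to r\log((1-\varepsilon)/r)$. Choosing the maximizing $r$ and letting $\varepsilon\to0$ gives $\theta R\to\theta^*$.

*Sharpness of the lower bound.* Let $p_0=N(0,1)$ and $p_1=N(\mu,1)$, and let the source be $N(0,1/\theta)$. Then $Z\sim N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=\theta\mu^2$. As $\sigma\to0$, $P(\max(S_1,S_2)>0)\to5/8$. So for small σ we have $r\ge1/2$ and $F(0)=EZ^+\le1/4$. Since

$$\phi'(r)=\frac{\log(1/r)-2(1-r)}{(1-r)^2} \tag{14}$$

is negative on $[1/2,1)$, we have $\phi(r)\le\phi(1/2)=0$.

For $q\le1/4$, (11) now gives $G(2q)\le q\log(1/q)\le H(2q)/2$. The last inequality is an equality at $q=1/4$, and it extends to smaller $q$ by the argument for (12), with 1/2 in place of θ*.

For the remaining rates, Lemma 5(ii) with $U=Z$ gives

$$G(1-\delta)\le-(1-\delta)\sigma^2/4+\sigma\sqrt{\delta(1-\delta)}\le\delta.$$

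Thus $G(1-\delta)\le\min(\delta,1/4)\le H(\delta)/2$, because $H(1/4)>1/2$. Hence $\theta R=1/2$. □

Lemma 4 also gives an inequality for queues that may be of independent use.

**Corollary 6 (Best constant for the loss rate)** *Let $r_0\approx0.2032$ be the root in $(0,1)$ of $\log(1/r)=2(1-r)$. For i.i.d. integrable increments with $Ee^Z\le1$, the loss rate of the queue (6) satisfies*

$$F(b)\le C^*e^{-b}\quad(b\ge0),\qquad C^*=e\,r_0(1-r_0)\approx0.4401.$$

*No smaller constant is valid.*

*Proof.* If $Z\le0$ almost surely, there is no loss. Otherwise, maximizing (8) over all $q\ge0$ gives $F(b)\le e^{\phi(r)-1-b}$. By (14), φ is largest at $r_0$, and $e^{\phi(r_0)-1}=C^*$. For the two-point law above with $r=r_0$,

$$F(1)\ge r_0\log\frac{1-\varepsilon}{r_0}-r_0(1-r_0),$$

and the right side tends to $C^*/e$ as $\varepsilon\to0$. □

## 4. PROBABILISTIC ANALYSIS

We now turn to the output of DMS1. For a stationary source, its Type 1 error probability is $P(\hat m>0)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

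**Lemma 7 (Uniform bound on the gain)** *If $R<1$, there is κ > 0 with the following property. For each ε > 0, with probability $1-O(e^{-cn})$, every sequence $s$ satisfies*

$$\langle s,Y\rangle\le nH(m(s)/n)-\kappa\,m(s)+\varepsilon n.$$

*Proof.* Theorem 3 gives θ > 1/2, so $Ee^{\theta Y/2}=e^{-c_0}$ with $c_0>0$. Let δ ≤ 1/2. There are at most $2e^{nH(\delta)}$ sequences with $m(s)\ge(1-\delta)n$, and each has at least $n/4$ ones. The probability that one of them has gain above $-\kappa n$ is at most

$$2\exp\{n(H(\delta)+\theta\kappa/2-c_0/4)\}.$$

Choose δ and κ so that this is exponentially small and $\kappa\le(1-R)H(\delta)$.

For $0\le\rho\le1-\delta$, concavity gives $H(\rho)\ge\rho H(\delta)$. Hence $G(\rho)\le H(\rho)-\kappa\rho$, where the case ρ = 0 follows from (3). By compactness there is a finite set of values $b$ such that each of these ρ satisfies

$$F(b)+b\rho/2<H(\rho)-\kappa\rho+\varepsilon/2$$

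for some $b$ in the set.

For each such $b$, choose $L$ with $E\Phi_L(b)+|b|/2<L(F(b)+\varepsilon/4)$. The maxima over disjoint blocks of length at most $L$ are independent and have a finite exponential moment. Chernoff's bound gives $\Phi_n(b)\le n(F(b)+\varepsilon/2)$ with probability $1-O(e^{-cn})$. Since $\langle s,Y\rangle\le\Phi_n(b)+b\,m(s)/2$, the lemma follows. □

**Theorem 8 (Type 1 error probability for DMS1)**

*(i) If $R>1$, and in particular if θ < 1/2, then $\liminf\hat m/n>0$ almost surely.*

*(ii) If $R<1$, and in particular if θ > θ\*, then*

$$P(\hat m>0)=O(n^{-\gamma}),\qquad\gamma=\min(\theta,\,2\theta-1)>0.$$

*Under Cramér's condition, $P(\hat m>0)=\Theta(n^{-\gamma})$.*

*(iii) For every θ strictly between 1/2 and θ\*, both cases occur.*

*Proof.* The statements relating $R$ to θ, including (iii), follow from Theorem 3.

(i) Choose ρ with $d=G(\rho)-H(\rho)>0$, and put $b=2H'(\rho)$. Then $H(u)\le H(\rho)+b(u-\rho)/2$ for all $u$. Evaluating (2) at a maximizer of $\Phi_n(b)$ shows that the maximum of (2) is at least $n(d-o(1))$ almost surely. By (3), choose $b'>0$ with $F(b')\le d/2$. Then

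$$n(d-o(1))\le\langle\hat s,Y\rangle\le\Phi_n(b')+b'\hat m/2,$$

so $\liminf\hat m/n\ge d/b'$.

(ii) We begin with the upper bound. Fix a small $\varepsilon_0>0$. By Lemma 7 and (1), outside an event of exponentially small probability, (2) is negative for every sequence with at least $\varepsilon_0n$ switches.

Consider a sequence with $1\le m<\varepsilon_0n$ switches. Let it have $j$ interior runs of ones and $i\in\{0,1,2\}$ runs of ones touching an end. Then $m=2j+i$, and there are $k=j+i$ runs of ones. The sequence can be selected only if $\langle s,Z\rangle\ge x:=\theta c_n(m)$. In that case there are integers $l_1,\dots,l_k\ge0$ with sum $\lceil x\rceil-k$ such that the positive part of the $u$-th run sum of $Z$ is at least $l_u$. Here $x\ge k$ by (1), if $\varepsilon_0$ is small.

Fix these levels, the ends touched, and the starting points of the interior runs. Going from left to right, read the data from each prescribed starting point until the partial sum reaches its level. This must happen before the next starting point. If the last run touches the right end, treat it by reading the remaining data backwards from $n$. Each stage uses fresh data, so by (5) all stages succeed with probability at most $e^{-\sum_u l_u}\le e^{k-x}$.

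Put $y=\log(n/m)$. The probability that some sequence of type $(j,i)$ is selected is therefore at most

$$2\binom nj\binom{\lceil x\rceil-1}{k-1}e^{k-x}\le C^ky^{k-1}e^{-(\theta m-j)y}\le C^ky^{k-1}e^{-\gamma ky}.$$

The first inequality uses (1), $m\le2k$ and $m^u/u!\le e^m$. The second uses $\theta m-j=(2\theta-1)j+\theta i$. The constant $C$ does not depend on $\varepsilon_0$.

The terms with $k=1$ are $O(n^{-\gamma})$. Take $\varepsilon_0$ so small that $Cy\le e^{\gamma y/3}$ throughout. For each $k\ge2$ there are three types, and each contributes at most

$$(m/n)^{2\gamma k/3}\le(2k/n)^{4\gamma/3}\,\varepsilon_0^{\,2\gamma(k-2)/3}.$$

These terms sum to $O(n^{-4\gamma/3})$, which proves the upper bound.

Next assume Cramér's condition, and let $\tau_x$ be the first time that $S_k>x$. Tilt the law of $Z$ by $e^Z$. The tilted walk has a finite positive drift. It therefore stays positive forever with positive probability, $\tau_x/x$ converges, and its overshoots are tight by the renewal theorem [6, Chapters XI–XII]. Changing the measure back gives, for large $x$,

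$$P(\tau_x\le Cx,\ S_1>0,\dots,S_{\tau_x}>0)\ge ce^{-x}. \tag{15}$$

Apply (15) backwards from $n$ with $x=\theta c_n(1)$. With probability at least $cn^{-\theta}$, some sequence with one switch makes (2) positive.

Now take $x=\theta c_n(2)$. For $1\le t\le n/2$, let $A_t$ be the event that $\Lambda_t=0$ and the increments after $t$ realize the event in (15). Then $P(A_t)\ge(1-r)ce^{-x}$. If $A_t$ and $A_{t'}$ both occur with $t<t'$, the first passage is completed before $t'$, because Λ is positive during it. So $P(A_t\cap A_{t'})\le e^{-2x}$ by (5). Since $ne^{-x}\to0$, Bonferroni's inequality gives

$$P\Big(\bigcup_tA_t\Big)\ge cn^{1-2\theta}.$$

On this union, some sequence with two switches makes (2) positive.

A constant sequence makes (2) positive only with exponentially small probability. Hence $P(\hat m>0)\ge cn^{-\gamma}$. □

Theorem 8 shows that for a correct model with finite divergences, the Type 1 error probability is $\Theta(1/n)$. As an example of misspecification, take the models $N(0,1)$ and $N(\mu,1)$ and the source $N(0,v)$, so that $\theta=1/v$. The Type 1 error vanishes if $v<1/\theta^*\approx1.875$, while DMS1 reports linearly many changes if $v>2$. For small μ the threshold is exactly 2.

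Multiplying $c_n$ by a weight $w$ is equivalent to dividing $Y$ by $w$. Thus every $w>\theta^*/\theta$ suppresses false changes, and no $w<\theta^*/\theta$ does so for all sources and models with exponent θ.

The threshold also applies to switching distributions with learned parameters, provided that their log-likelihood ratios $\tilde Y_t$ satisfy $\sum_{t\le n}|\tilde Y_t-Y_t|=o(n)$ almost surely. The criterion then changes uniformly by $o(n)$. So (i) remains valid, and Lemma 7 gives $\hat m=o(n)$ almost surely when $R<1$.

We finally consider sources that do change.

**Theorem 9 (False changes induced by true ones)** *Let $s^*\in\{0,1\}^n$ have $m^*=n^{a+o(1)}$ switches, where $0\le a<1$, and let all its runs have length at least $n^\zeta$ for a fixed ζ > 0. Let the $X_t$ be independent with laws $Q_{s_t^*}$. Suppose that $Y$ under $Q_0$ and $-Y$ under $Q_1$ satisfy the assumptions of Section 2 and Cramér's condition, with the same exponent θ > θ\*. Put*

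$$\beta=1-2\theta(1-a).$$

*If β < 0, then $P(\hat m=m^*)\to1$. If β > 0, then $\log(\hat m-m^*)/\log n\to\beta$ in probability.*

*Proof.* Put $Y_t'=(1-2s_t^*)Y_t$. Call a position *wrong* for $s$ if $s_t\ne s_t^*$, and *right* otherwise. The gain of $s$ over $s^*$ is the sum of $Y'$ over its wrong positions. The estimates below hold with probability tending to one.

Apply Lemma 7 to $Y'$ on each run of $s^*$, and add the results using the concavity of $H$. Since $m^*=o(n)$, every $s$ satisfies

$$\langle s-s^*,Y\rangle\le nH(m(s)/n)-\kappa\,m(s)+\varepsilon n+o(n).$$

Comparing $\hat s$ with $s^*$ in (2) gives $\hat m/n\to0$ in probability.

We linearize the concave penalty, as in [10]. Put

$$\lambda=c_n(\hat m+1)-c_n(\hat m)=\log\frac{n-3/2-\hat m}{\hat m+1/2}.$$

Then $\lambda\le\log 2n$, and $\lambda\to\infty$ in probability. Since $c_n(m)\le c_n(\hat m)+\lambda(m-\hat m)$, the sequence $\hat s$ also maximizes $\langle s,Y\rangle-\lambda m(s)$.

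Flipping $\hat s$ on an interval changes its number of switches by at most two. Hence an interval with $Y'$-sum below $-2\lambda$ contains a right position of $\hat s$, and one with $Y'$-sum above $2\lambda$ contains a wrong position.

Call an interval of length $\lceil\log^2n\rceil$ a *window*. By Chernoff's bound, every window has $Y'$-sum below $-2\log2n$, and so contains a right position. In particular $\hat m\ge m^*$.

Let $J$ be the number of runs of $\hat s$ that are wrong throughout. Deleting one such run removes at most two switches. Each remaining run contains a right position, so their labels form a subsequence of $s^*$. Thus

$$m^*\le\hat m\le m^*+2J.$$

Flipping shows that an entirely wrong run at an end has $Y'$-sum at least λ. By the supermartingale bound (5), which also holds for $\theta Y'$, there is no such run. An entirely wrong interior run has $Y'$-sum at least 2λ.

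For an integer $l$, let $J_l$ count the starting points from which some partial sum of $Y'$ reaches $2l$. Then $EJ_l\le ne^{-2\theta l}$. By Markov's inequality, $J_l\le l^2ne^{-2\theta l}$ for all $l\ge l_0$, except with probability $O(1/l_0)$. Taking $l=\lfloor\lambda\rfloor$ gives

$$J\le C\lambda^2ne^{-2\theta\lambda}. \tag{16}$$

Since $ne^{-\lambda}=O(\hat m)$ and 2θ > 1, we have $J\le\hat m/4$, and so $\hat m\le2m^*$. Therefore $\lambda=(1-a+o(1))\log n$, and (16) gives $J\le n^{\beta+o(1)}$. This proves the case β < 0 and the upper bound for β > 0.

For the lower bound, place $n^{1-o(1)}$ disjoint triples of consecutive windows inside the runs of $s^*$. Call a triple *successful* if its middle window contains an interval with $Y'$-sum above $2(1-a+\varepsilon)\log n$. By (15), the triples are successful independently, each with probability at least $cn^{-2\theta(1-a+\varepsilon)}$. For small ε there are thus at least $n^{\beta-2\theta\varepsilon-o(1)}$ successful triples.

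Each successful triple contains a right, a wrong and a right position, in that order. It therefore contributes two switches beyond the $m^*$ that lie between right positions of adjacent runs. Letting $\varepsilon\to0$ completes the proof. □

Since β < a, the false changes are a vanishing fraction of those reported. For correct models, θ = 1 and $\beta=2a-1$. The count is then exact for $a<1/2$, and for $a>1/2$ there are $(m^*)^2n^{-1+o(1)}$ false changes. With the fixed penalty $\lambda=\log n$, the same argument gives $\hat m=m^*$ with probability tending to one for every $a<1$. These false changes are therefore caused by estimating the transition probability.

## 5. CONCLUSION

We have determined how much misspecification batch DMS with two models tolerates. It reports linearly many false changes when the central exponent is below 1/2, and with high probability none when the exponent is above θ* = 0.5332…. Both constants are sharp, and between them the outcome depends on whether $R$ is below or above one. We have also obtained the exact order of the Type 1 error probability and the growth exponent of the number of false changes induced by true ones. The boundary case $R=1$ remains open, as do the sharp constants for more than two models, for dependent sources, and for the resetting distributions of [15].
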